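# LIMITS OF OPTIMAL DESIGN FOR PLANAR SEMICONDUCTOR DEVICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which terminal currents doping design can produce, at a single bias, in a planar device with $m$ contacts on its outer boundary. The model is the stationary bipolar drift-diffusion system with unit mobilities and no recombination, posed on a polygon with $h$ insulating inclusions. The size of the doping is unrestricted, and a target counts as attainable if steady states approximate it arbitrarily well.

We show that the electron and hole currents split into two non-crossing families of chords whose weighted crossing matrix has norm at most one. For $h\ge m^2$ this condition describes the attainable set exactly. For independent channels in disjoint voltage windows we obtain an exact criterion for every $h$, in which each independent cycle of the crossing graph costs one inclusion. Finally, for $h\ge m^2$ it is NP-hard to approximate the optimal value of the unpenalized design problem within a small constant times $m^{-5}$.

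**Key words.** Semiconductor design, drift-diffusion, attainable currents, extremal length, NP-hardness.

**AMS subject classifications.** 35J57, 49J20, 68Q17, 82D37.

## 1. Introduction.

The currents in a semiconductor device are adjusted mainly through its doping profile, and optimal control methods for this task have been developed for more than twenty years (cf. e.g. [5, 6, 7, 14, 15, 21]). Burger and Pinnau [5] observed that, at a single bias, the electrostatic potential can serve as the design variable, with the doping recovered afterwards. In their experiments, optimizing the current over one contact cost about as much as a few forward simulations. They identified objectives with several biases as the limitation of this approach. We show that other limits appear already at one bias, once currents are prescribed on several contacts.

Let $\Omega\subset\mathbb R^2$ be the interior of a simple polygon, minus $h\ge0$ disjoint closed simple polygons contained in it. We call these the *inclusions*. The Ohmic contacts $\Gamma_1,\dots,\Gamma_m$, $m\geq2$, are disjoint closed arcs of positive length on the outer boundary, numbered counterclockwise. The remaining boundary $\partial\Omega_N$, including that of the inclusions, is insulating. We scale densities by the intrinsic density and voltages by the thermal voltage. In Slotboom variables the stationary drift-diffusion system reads (cf. [17])

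$$\lambda^2\Delta V=e^Vu-e^{-V}v-C\quad\text{in }\Omega,\tag{1.1}$$

$$\operatorname{div}(e^V\nabla u)=0,\qquad \operatorname{div}(e^{-V}\nabla v)=0\quad\text{in }\Omega.\tag{1.2}$$

Here $V$ is the potential, $C$ the doping profile and $\lambda>0$ the scaled Debye length. The electron and hole densities are $n=e^Vu$ and $p=e^{-V}v$. With constant applied voltages $U_i$ and the built-in potential $V_{bi}$, the boundary conditions are

$$V=U_i+V_{bi},\qquad u=e^{-U_i},\qquad v=e^{U_i}\quad\text{on }\Gamma_i,\tag{1.3}$$

together with homogeneous Neumann conditions on $\partial\Omega_N$. As in [5], we take unit mobilities, neglect recombination, and consider weak solutions in $(H^1(\Omega)\cap L^\infty(\Omega))^3$.

The current densities are $J_n=e^V\nabla u$ and $J_p=-e^{-V}\nabla v$. Let $\zeta_i$ be a Lipschitz function equal to one on $\Gamma_i$ and zero on the other contacts. The currents entering through $\Gamma_i$ are

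$$I_i^n=-\int_\Omega J_n\cdot\nabla\zeta_i\,dx,\qquad I_i^p=-\int_\Omega J_p\cdot\nabla\zeta_i\,dx,\qquad I_i=I_i^n+I_i^p.\tag{1.4}$$

The design goal is to bring $I\in\mathbb R^m$ close to a target $I^*$.

In the plane, two currents can cross only if one is carried by electrons and the other by holes. Since the coefficients in (1.2) are reciprocal, doping cannot ease the passage for both. For four contacts with $U_1>U_3>U_2>U_4$, we prove that every steady state with $I_2>0>I_3$ satisfies

$$I_2\,|I_3|\le\big(e^{U_1}-e^{U_3}\big)\big(e^{-U_4}-e^{-U_2}\big).\tag{1.5}$$

The bound is independent of the doping, the Debye length and the shape of the device, and it is sharp in every such device. It is the simplest case of the following results.

- All terminal currents obey a matrix inequality that generalizes (1.5) (Theorem 3.2). If $h\ge m^2$, every target that obeys it can be approximated (Corollary 3.4).
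- For independent channels in disjoint voltage windows and any $h$, there is exactly one further obstruction: the cycle rank of the crossing graph must not exceed $h$ (Theorem 3.6). It persists for arbitrarily small target currents.
- For $h\geq m^2$, approximating the optimal value of the unpenalized least-squares problem within a small constant times $m^{-5}$ is NP-hard (Theorem 4.1).

Section 2 reviews earlier work and formulates the design problem. Section 3 contains the bounds and the matching constructions, and Section 4 the hardness result. We work out three examples in Section 5 and conclude in Section 6.

## 2. Optimal Design with Several Contacts.

We first recall what is known and then introduce the objects in which our results are stated.

Hinze and Pinnau [14] formulated doping design as an optimal control problem. After [5], the theory was extended to uniqueness of optimal designs [15], globally convergent Gummel iterations [6], on-/off-state objectives [7] and the quasi-neutral limit [21]. These works concern minimizers of penalized functionals. We are not aware of a description of the currents that a planar device can reach at all, or of a hardness result for the single-bias design problem.

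More is known for a single conductivity equation. Camar-Eddine and Seppecher [8] determined the closure of the diffusion functionals in three dimensions, and Briane, Milton and Treibergs [4] studied which gradients are electric fields. Closest to our problem is the characterization of the response matrices of circular planar resistor networks [9, 10]. In such networks currents cannot cross. Milton and Seppecher [18] showed that inductors and capacitors remove this restriction entirely at a fixed frequency. A bipolar device lies between these cases.

Our proofs borrow several classical ideas. The duality of reciprocal planar conductivities goes back to Keller [16] and Dykhne [11], and stream functions are a standard tool for planar elliptic equations (cf. [2]). The crossing bound is a weighted matrix version of the length-area argument behind Minsky's inequality between intersection number and extremal length [19]. The weights in its converse are those of Schur's test. Pairs of non-crossing chord families are the two-page book embeddings of [3].

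**2.1. The Attainable Set.** Fix a reference solution $(V^*,u^*,v^*)$ with doping $C^*$. Following [5], we consider

$$q_\epsilon=\inf_V\ \frac12|I(V)-I^*|^2+\frac\epsilon2\int_\Omega|\Delta(V-V^*)|^2dx,\qquad\epsilon\ge0.\tag{2.1}$$

Here $V\in H^1(\Omega)\cap L^\infty(\Omega)$ has the boundary data of $V^*$ and satisfies $\Delta(V-V^*)\in L^2(\Omega)$. The currents are computed from (1.2), and the doping is

$$C=C^*-\lambda^2\Delta(V-V^*)+(n-p)-(n^*-p^*).\tag{2.2}$$

If $V-V^*\in C_c^\infty(\Omega)$, then $C-C^*$ is bounded and has zero trace on the contacts, so $V_{bi}$ is unchanged.

The currents are defined for every $V\in L^\infty(\Omega)$. We set

$$\mathcal A=\overline{\{(I^n(V),I^p(V)):V\in L^\infty(\Omega)\}},\qquad \mathcal T=\overline{\{I(V):V\in L^\infty(\Omega)\}},$$

and call their elements *attainable*. These sets contain the currents of every steady state of every doping profile. The next lemma shows that nothing is gained by admitting rough potentials.

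**LEMMA 2.1.** *The sets $\mathcal A$ and $\mathcal T$ do not change if $V$ is restricted to $C_c^\infty(\Omega)$, or to $V^*+C_c^\infty(\Omega)$. Consequently,*

$$q_\epsilon\downarrow q_0=\tfrac12\operatorname{dist}(I^*,\mathcal T)^2\qquad\text{as }\epsilon\downarrow0.\tag{2.3}$$

*Proof.* Every $V\in L^\infty(\Omega)$ is the almost everywhere limit of a uniformly bounded sequence $V_\nu$ from either class. The corresponding solutions satisfy

$$\int_\Omega e^{V_\nu}|\nabla(u_\nu-u)|^2dx=\int_\Omega(e^V-e^{V_\nu})\nabla u\cdot\nabla(u_\nu-u)\,dx.$$

By the Cauchy–Schwarz inequality and dominated convergence, $u_\nu\to u$ in $H^1(\Omega)$. The same holds for $v_\nu$, so the currents converge. For (2.3), fix an almost optimal $V\in V^*+C_c^\infty(\Omega)$ and let $\epsilon\to0$. □

**2.2. Chords and Plans.** A *chord* is an ordered pair of contacts $k=(i,j)$ with $U_i>U_j$. Let $\partial k\in\mathbb R^m$ have entry $1$ at $i$, entry $-1$ at $j$ and zeros elsewhere, and put

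$$\alpha_k=e^{-U_j}-e^{-U_i}>0,\qquad\beta_k=e^{U_i}-e^{U_j}>0.$$

Two chords $k,l$ *cross* if their four endpoints are distinct and alternate along the outer boundary. We write $X_{kl}=1$ in this case and $X_{kl}=0$ otherwise.

A *plan* is a vector $a=(a_k)\ge0$, indexed by the chords, whose support contains no crossing pair. We write $\partial a=\sum_ka_k\,\partial k$. An electron plan $a$ and a hole plan $b$ are *compatible* if

$$\|M(a,b)\|\le1,\qquad M(a,b)_{kl}=X_{kl}\sqrt{\frac{a_kb_l}{\alpha_k\beta_l}},\tag{2.4}$$

where $\|\cdot\|$ is the Euclidean operator norm.

We call $k$ *used* if $a_k+b_k>0$. If two used chords cross, then one belongs only to the support of $a$ and the other only to that of $b$. We then say that they have *opposite types*.

Compatible pairs form a closed set. Moreover, a bound on $\partial a+\partial b$ gives a bound on $a$ and $b$, since

$$\sum_iU_i(\partial a+\partial b)_i=\sum_{k=(i,j)}(a_k+b_k)(U_i-U_j).\tag{2.5}$$

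## 3. Analysis of the Attainable Currents.

We first extract a compatible pair of plans from a device, and then build a device from a compatible pair.

**3.1. Streamlines.** The plans record how much current travels from one contact to another. By Lemma 2.1 it suffices to construct them for $V\in C_c^\infty(\Omega)$. If $D$ is a bounded open interval containing no $U_i$, we say that $(i,j)$ *jumps over* $D$ if $D\subset(U_j,U_i)$.

**LEMMA 3.1.** *Let $V\in C_c^\infty(\Omega)$. Then $u,v$ are positive and continuous on $\overline\Omega$, and smooth up to the boundary outside a finite set. There are plans $a,b$, disjoint Borel sets $S_k\subset\Omega$, and disjoint Borel sets $S'_l\subset\Omega$ with the following properties.*

*(i) $I^n=\partial a$ and $I^p=\partial b$.*

*(ii) $\int_{S_k}e^{-V}|J_n|^2dx=\alpha_ka_k$ and $\int_{S'_l}e^{V}|J_p|^2dx=\beta_lb_l$.*

*(iii) $\int_{S_k\cap S'_l}|J_n||J_p|\,dx\ge X_{kl}a_kb_l$.*

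*(iv) If $k=(i,j)$ and $a_k>0$, some arc in $\overline\Omega$ joins $\Gamma_i$ to $\Gamma_j$ with $-\ln u$ decreasing along it. If $b_k>0$, the same holds with $\ln v$.*

*(v) Let $D$ be as above, and let $L^n(D)$ and $L^p(D)$ be the sums of $a_k$ and of $b_k$ over the chords that jump over $D$. Then*

$$\int_{\{-\ln u\in D\}}e^V|\nabla u|^2dx=L^n(D)\int_De^{-\tau}d\tau,\qquad\int_{\{\ln v\in D\}}e^{-V}|\nabla v|^2dx=L^p(D)\int_De^{\tau}d\tau.$$

*Proof.* Positivity follows from the maximum principle. Extended by zero to the inclusions, $J_n$ is divergence free in the outer polygon. Hence $J_n=\nabla^\perp\phi$ for a stream function $\phi$, which is locally constant on $\partial\Omega_N$.

Let $Z$ consist of the corners of $\Omega$ and the endpoints of the contacts. Near $\partial\Omega$ the function $u$ is harmonic and $\pm\phi$ is its conjugate. By reflection, both are smooth on $\overline\Omega\setminus Z$. Near a point of $Z$, map the sector conformally onto a quarter disc and subtract the Dirichlet value of $u$, if there is one. Odd or even reflection across each of the two sides gives a weakly harmonic $H^1$ function on a disc. Thus $u$ and $\phi$ are continuous at $Z$.

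Call $s$ *good* if it is neither in $\phi(Z)$ nor a critical value of $\phi$ on $\overline\Omega\setminus Z$. The good values form an open set, which has full measure by Sard's theorem. For good $s$, the set $\{\phi=s\}$ is a compact one-dimensional manifold. It avoids $\partial\Omega_N$, because $\phi(\partial\Omega_N)\subset\phi(Z)$, and it meets the contacts perpendicularly.

This manifold is tangent to $J_n$, and $u$ increases strictly in that direction. It therefore has no closed components. It consists of finitely many arcs, the *streamlines*, each running from some $\Gamma_i$ to some $\Gamma_j$ with $U_i>U_j$. Let $N_k(s)$ count those belonging to the chord $k=(i,j)$. By the implicit function theorem, $N_k$ is locally constant on the good values. Let $S_k$ be the union of these streamlines over all good $s$, without their endpoints, and set

$$a_k=\int_{\mathbb R}N_k(s)\,ds.$$

Property (iv) is immediate. Distinct streamlines are disjoint, whereas arcs belonging to crossing chords must meet by the Jordan curve theorem. Hence the support of $a$ contains no crossing pair.

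The coarea formula [12] gives

$$\int_\Omega f\,|J_n|\,dx=\int_{\mathbb R}\int_{\{\phi=s\}}f\,d\mathcal H^1\,ds.$$

Along a streamline, $|\nabla u|\,d\mathcal H^1=du$. The choices $f=\mathbf 1_{S_k}|\nabla u|$ and $f=\mathbf 1_{\{-\ln u\in D\}}|\nabla u|$ therefore yield (ii) and (v). In particular, $a_k$ is finite. The choice $f=-\nabla\zeta_i\cdot J_n/|J_n|$, with $f=0$ where $J_n=0$, yields (i).

The same construction applied to $J_p=\nabla^\perp\chi$ gives $N'_l$, $S'_l$ and $b_l$. If $k$ and $l$ cross, every electron streamline of $k$ meets every hole streamline of $l$ in $\Omega$. By the area formula [12],

$$\int_{S_k\cap S'_l}|J_n||J_p|\,dx\ge\int_{S_k\cap S'_l}|\det D(\phi,\chi)|\,dx\ge\iint N_k(s)N'_l(t)\,ds\,dt=a_kb_l.$$

This proves (iii). □

**3.2. The Crossing Bound.** The weights in the two integrals of (ii) are reciprocal, and they cancel in (iii). This gives a bound in which the design no longer appears.

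**THEOREM 3.2 (Crossing bound).** *Let $h\ge0$. Every element of $\mathcal A$ equals $(\partial a,\partial b)$, and every element of $\mathcal T$ equals $\partial a+\partial b$, for some compatible pair $(a,b)$.*

*Proof.* Let $V\in C_c^\infty(\Omega)$ and take $a,b$ from Lemma 3.1. For nonnegative vectors $x,y$ indexed by their supports, define

$$F=e^{-V/2}|J_n|\sum_k\frac{x_k\mathbf 1_{S_k}}{\sqrt{\alpha_ka_k}},\qquad G=e^{V/2}|J_p|\sum_l\frac{y_l\mathbf 1_{S'_l}}{\sqrt{\beta_lb_l}}.$$

By (ii), $\|F\|_{L^2}=|x|$ and $\|G\|_{L^2}=|y|$. By (iii),

$$x^TM(a,b)\,y\le\int_\Omega FG\,dx\le|x||y|.$$

Since $M$ has nonnegative entries, this proves (2.4). The statement for the closures follows from Lemma 2.1, the bound (2.5), and the closedness of the set of compatible pairs. □

**3.3. Construction of Designs.** To state the converse, place $m$ points on a circle in the order of the contacts, and draw the chords in the supports of $a$ and $b$ as segments. A chord in both supports is crossed by nothing, and we draw it twice, bending one copy slightly. No three chords share an interior point, since two of them would belong to the same plan.

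The result is a plane graph, the *diagram*, whose vertices are the $m$ points and the crossings. Let $c(a,b)$ be its cycle rank, that is, the number of edges minus the number of vertices plus the number of components.

**THEOREM 3.3 (Realization).** *If $(a,b)$ is compatible and $c(a,b)\le h$, then $(\partial a,\partial b)\in\mathcal A$.*

*Proof.* We replace the chords by highly conducting wires that cross in small resistive cells. Since $\mathcal A$ is closed and $M(\theta a,\theta b)=\theta M(a,b)$, we may assume $\|M\|<1$. Throughout, $k$ ranges over the support of $a$ and $l$ over that of $b$.

*Step 1: resistances.* Put $g_k=a_k/\alpha_k$ and $g'_l=b_l/\beta_l$. The Neumann series gives positive vectors $x,y$ with

$$x=My+\mathbf 1,\qquad y=M^Tx+\mathbf 1.$$

Define

$$R_{kl}=\frac{\sqrt{g'_l}\,y_l}{\sqrt{g_k}\,x_k},\qquad R_k=\frac1{g_kx_k},\qquad R'_l=\frac1{g'_ly_l}.$$

The equations for $x$ and $y$ become

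$$R_k+\sum_lX_{kl}R_{kl}=\frac1{g_k},\qquad R'_l+\sum_k\frac{X_{kl}}{R_{kl}}=\frac1{g'_l}.\tag{3.1}$$

*Step 2: layout.* If the diagram is disconnected, two consecutive points on the circle lie in different components. Join them by a *dummy edge*, which crosses nothing and creates no cycle. Repeat until the graph is connected. Then put one auxiliary vertex on each drawn chord and on each dummy edge.

Thicken this graph, replacing edges by thin polygonal *bands* and vertices by small disjoint polygonal *cells*. The cell at a crossing is the parallelogram in which the two thickened chords overlap. An auxiliary cell is a quadrilateral with bands attached to two opposite sides. The union is a polygon with $c(a,b)$ inclusions.

The cell $P_i$ of the $i$th point on the circle has a side on the outer boundary, which we declare to be the $i$th contact. Inside $P_i$, prolong the bands of the chords disjointly until they end on this contact. Remove $h-c(a,b)$ small squares from the rest of $P_1$.

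By the classification of compact piecewise linear surfaces (cf. [20]), a piecewise linear homeomorphism maps this figure onto $\overline\Omega$, with outer boundary going to outer boundary. After an adjustment in a collar of that boundary, it maps the $i$th contact onto $\Gamma_i$. We use it to transfer all bands and cells to $\overline\Omega$. Each drawn chord is now a *wire*: a strip between its two contacts in which bands and quadrilateral cells alternate. Wires of the same plan are disjoint.

*Step 3: the potential.* Consider a quadrilateral with a chosen pair of opposite sides. Let $\kappa$ be the least Dirichlet integral of a function equal to $0$ and $1$ on these sides. Conformal mapping onto a rectangle shows that the value for the other pair is $1/\kappa$ (cf. [1]). For constant $V$, the resistance for electrons between the chosen sides is thus $1/(\kappa e^V)$. The resistance for holes between the other two sides is its reciprocal $\kappa e^V$.

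On the crossing cell of $k$ and $l$, choose the constant $V$ so that the electron resistance along wire $k$ is $R_{kl}$. The hole resistance along wire $l$ is then $1/R_{kl}$. On the auxiliary cells of these wires, choose constants that give the resistances $R_k$ and $R'_l$.

For $K>0$, put $V=K$ on the bands of electron wires and $V=-K$ on the bands of hole wires. Give the two bands of each dummy edge the values $K$ and $-K$, and put $V=0$ elsewhere. Call this potential $V_K$.

*Step 4: the limit.* We claim that for every $\xi\in\mathbb R^m$, as $K\to\infty$,

$$\mathcal E_K(\xi):=\min_{w|_{\Gamma_i}=\xi_i}\int_\Omega e^{V_K}|\nabla w|^2dx\ \longrightarrow\ \sum_kg_k(\xi\cdot\partial k)^2.\tag{3.2}$$

For the upper bound, put $w=\xi_i$ on $P_i$. Along each electron wire, take $w$ constant on the bands, with drops across the cells proportional to their resistances. In these cells use Lipschitz functions of almost minimal energy. On a dummy edge, continue the constant of the adjacent $P_i$ over the band with $V_K=K$ and over the auxiliary cell. Put $w=0$ on the auxiliary cells of hole wires.

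This defines a Lipschitz function on a finite union of closed polygons. Extend it to a Lipschitz function on $\overline\Omega$, independently of $K$. On the remaining set $V_K=-K$, so that set contributes $O(e^{-K})$. By (3.1), wire $k$ contributes an amount arbitrarily close to $g_k(\xi\cdot\partial k)^2$.

For the lower bound, note that the minimizers are bounded by $\max_i|\xi_i|$ and have bounded energy. They are therefore bounded in $H^1$ of each electron wire $k=(i,j)$. Any weak limit is constant on each band of the wire and takes the values $\xi_i,\xi_j$ at its ends. Suppose that its drops across the cells are $d_\nu$, and that their resistances are $\rho_\nu$. By lower semicontinuity and (3.1), the limiting energy in the wire is at least

$$\sum_\nu\frac{d_\nu^2}{\rho_\nu}\ge\frac{(\xi_i-\xi_j)^2}{\sum_\nu\rho_\nu}=g_k(\xi_i-\xi_j)^2.$$

Summing over the disjoint wires proves (3.2).

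The $\mathcal E_K$ are quadratic forms, so their gradients converge too. At $\xi_i=e^{-U_i}$ we have $I^n(V_K)=-\frac12\nabla\mathcal E_K(\xi)$ and $\xi\cdot\partial k=-\alpha_k$. Hence $I^n(V_K)\to\partial a$. The same argument with $e^{-V_K}$ and the second identity in (3.1) gives $I^p(V_K)\to\partial b$. □

A non-crossing family has at most $2m-3$ chords. For $m\ge3$, at most $m-3$ of them join non-consecutive points. A diagram thus has at most $(m-3)^2$ crossings, and

$$c(a,b)\le2(2m-3)+(m-3)^2\le m^2.$$

Together with Theorems 3.2 and 3.3, this gives the following description.

**COROLLARY 3.4.** *If $h\ge m^2$, then*

$$\mathcal A=\{(\partial a,\partial b):(a,b)\text{ compatible}\},\qquad\mathcal T=\{\partial a+\partial b:(a,b)\text{ compatible}\}.$$

**3.4. Independent Channels.** The condition $c(a,b)\le h$ reflects a real obstruction. A region that blocks electrons conducts holes, so doping cannot replace an insulator. We now identify a class of targets for which the condition is necessary.

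Suppose that the contacts are partitioned into *groups*, each with a distinguished source and sink. The *window* of a group is the smallest closed interval containing its voltages. We assume that the windows are disjoint, and call the open intervals between consecutive windows *gaps*. A *grouped target* $I^*$ assigns to each group a strength $A>0$. It equals $A$ at the source, $-A$ at the sink, and zero at the other contacts of the group. Let $A_{\min}$ be the smallest strength.

**LEMMA 3.5.** *Let $I^*$ be a grouped target, and let $a,b$ be plans with $\delta:=|\partial a+\partial b-I^*|_1<A_{\min}/2$. Then the chords jumping over any given gap have total weight at most $\delta$ in $a+b$. Moreover, each group contains a directed path of used chords from its source to its sink.*

*Proof.* The weight jumping over a gap equals the sum of $(\partial a+\partial b)_i$ over the contacts above it. The corresponding sum of $I_i^*$ vanishes, which proves the first claim.

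Let $Y$ be the set of contacts reachable from a source along used chords within its group. If the sink is not in $Y$, the chords leaving $Y$ have total weight at least $A-\delta$. Each used chord leaving $Y$ leaves the group, and so jumps over the gap below its window. Hence $A-\delta\le\delta$, a contradiction. □

We speak of *independent channels* if each group consists of just the two ends of a chord $k$, so that $I^*=\sum_kA_k\,\partial k$. The *crossing graph* $\mathcal G$ has the channels as vertices and the crossing pairs as edges. Let $c(\mathcal G)$ be its cycle rank.

**THEOREM 3.6 (Independent channels).** *Let $h\ge0$, and let $I^*$ be a target of independent channels. Then $I^*\in\mathcal T$ if and only if both of the following hold.*

*(a) The channels, with their weights $A_k$, can be divided into an electron plan and a hole plan that are compatible.*

*(b) $c(\mathcal G)\le h$.*

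*If (b) fails, then every $I\in\mathcal T$ satisfies*

$$|I-I^*|_1\ge\min\{A_{\min}/2,\ \delta_0\},\qquad\delta_0^2=\min_{D,D'\text{ gaps}}\int_De^{-\tau}d\tau\int_{D'}e^{\tau}d\tau.\tag{3.3}$$

*Proof.* Let there be $N$ channels and $X$ crossing pairs. Under (a), the diagram has $2N+X$ vertices, $N+2X$ edges, and as many components as $\mathcal G$. Its cycle rank is therefore $c(\mathcal G)$, and sufficiency follows from Theorem 3.3.

Conversely, let $I^*=\partial a+\partial b$ as in Theorem 3.2. By Lemma 3.5 with $\delta=0$, only the channels are used, so $a_k+b_k=A_k$. Every crossed channel lies in exactly one plan. Uncrossed channels do not affect $M$ and can be assigned to either plan. This proves (a). The necessity of (b) follows from (3.3), which we now prove.

*Step 1: a cycle of streamlines.* Assume $c(\mathcal G)>h$. By Lemma 2.1 it suffices to consider $V\in C_c^\infty(\Omega)$ with $\delta=|I(V)-I^*|_1<A_{\min}/2$, and to show $\delta\ge\delta_0$. Number the channels so that their windows satisfy $T_1<\dots<T_N$, and let $D_i$ be the gap between $T_i$ and $T_{i+1}$.

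By Lemmas 3.1 and 3.5, each channel $k$ has an electron or hole streamline $\gamma_k$, starting at a point $x_k$ of its source. Crossing channels have opposite types. For an electron channel $k$ that crosses a hole channel $l$, choose $x_{kl}\in\gamma_k\cap\gamma_l$. Let $\pi_{kl}$ be the path from $x_k$ along $\gamma_k$ to $x_{kl}$, and then back along $\gamma_l$ to $x_l$.

These paths define a continuous map $\mathcal G\to\overline\Omega$. Since $H_1(\overline\Omega;\mathbb Z)$ has rank $h<c(\mathcal G)$, there is a nonzero integer cycle $z=(z_{kl})$ of $\mathcal G$ such that $\pi=\sum z_{kl}\pi_{kl}$ is homologous to zero in $\overline\Omega$. Extend $z$ by zeros to an $N\times N$ matrix. The cycle condition says that its row and column sums vanish. As $z\ne0$, there are $i,j<N$ with

$$\omega:=\sum_{k\le i}\sum_{l\le j}z_{kl}\ne0.$$

*Step 2: a covered rectangle.* Let $\Phi=(-\ln u,\ln v):\overline\Omega\to\mathbb R^2$, and fix $w\in D_i\times D_j$. By Lemma 3.1(iv), $\Phi$ maps the first part of $\pi_{kl}$ into $T_k\times\mathbb R$ and the second into $\mathbb R\times T_l$. These strips are convex and avoid $w$. To compute the winding number of $\Phi(\pi)$ about $w$, we may therefore replace both parts by segments.

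Count their crossings with the horizontal ray from $w$ to the left. The second part never meets this ray. The first part runs from $T_k\times T_k$ to $T_k\times T_l$, and can meet the ray only if $k\le i$. In that case its signed number of downward crossings is $\mathbf 1_{l\le j}-\mathbf 1_{k\le j}$. Since the row sums of $z$ vanish, the total is $\omega\ne0$.

As $\pi$ is homologous to zero in $\overline\Omega$, this is possible only if $w\in\Phi(\overline\Omega)$. Thus $\Phi$ covers $D_i\times D_j$.

*Step 3: leakage.* The image of $\partial\Omega$ has measure zero. We apply the area formula to $(u,v)$, then the Cauchy–Schwarz inequality and Lemma 3.1(v):

$$B:=\int_{D_i}e^{-\tau}d\tau\int_{D_j}e^\tau d\tau\le\int_{\Phi^{-1}(D_i\times D_j)}|\nabla u||\nabla v|\,dx\le\big(L^n(D_i)\,L^p(D_j)\,B\big)^{1/2}.$$

By Lemma 3.5, both $L^n(D_i)$ and $L^p(D_j)$ are at most $\delta$. Hence $\delta^2\ge B\ge\delta_0^2$. □

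## 4. A Limit to Fast Optimization.

With the potential as design variable, evaluating the objective in (2.1) requires only two scalar linear solves. We show that global optimization is nevertheless hard when the number of contacts is part of the input. The reduction uses contacts with zero target current, which we call *relays*. At a relay, a current can switch between electrons and holes.

**THEOREM 4.1 (Hardness).** *For each $m$, fix any device with $m$ contacts and $h\ge m^2$ inclusions. Given $m$, voltages $U_i\in\{1/m,2/m,\dots,1\}$ and a target $I^*\in\{0,\pm1/(2m^2)\}^m$, it is NP-hard to distinguish between*

$$q_0=0\qquad\text{and}\qquad q_0\ge\frac1{32m^5}.$$

*Proof.* We reduce from satisfiability in conjunctive normal form, which is NP-complete (cf. [13]). Let the formula have variables $x_1,\dots,x_N$ and at least one clause.

*Step 1: contacts.* We use blocks of consecutive contacts $B_0$, $B_{N+1}$ and $B_i^\pm$, and single contacts $s_i,s_i',d_i,d_i',f_i,f_i'$, for $1\le i\le N$. The subscript is called the *stage*. The counterclockwise order is

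$$B_0,\ (s_1,d_1,B_1^+,f_1),\dots,(s_N,d_N,B_N^+,f_N),\ B_{N+1},\ (d_N',B_N^-,f_N',s_N'),\dots,(d_1',B_1^-,f_1',s_1').$$

The pairs $s_is_i'$, $d_id_i'$ and $f_if_i'$ are the *separators*. The only crossings among them are those of $d_id_i'$ with $f_if_i'$. A chord between two blocks crosses the following separators of stage $i$.

| Ends of the chord | Separators of stage $i$ crossed |
|---|---|
| stage $<i$ and $B_i^+$ | $s_is_i'$, $d_id_i'$ |
| stage $<i$ and $B_i^-$ | $s_is_i'$, $f_if_i'$ |
| $B_i^+$ and stage $>i$ | $f_if_i'$ |
| $B_i^-$ and stage $>i$ | $d_id_i'$ |
| stage $<i$ and stage $>i$ | all three |
| both stages $<i$, or both $>i$ | none |

Each separator is a group of two contacts, with the unprimed one as source at the higher voltage. Each clause is a further group. Its contacts have integer *depths*, and the voltage is a strictly decreasing function of the depth.

- The source lies in $B_0$ and has depth $0$. The sink lies in $B_{N+1}$ and has depth $2N$.
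- If the clause contains $x_i$, it has one relay in $B_i^+$, of depth $2i-1$. Otherwise it has two relays there, of depths $2i-2$ and $2i$.
- The same rule applies to $B_i^-$ with $\neg x_i$.

Within a block, order the contacts counterclockwise by increasing clause number if the stage is even, and by decreasing clause number if it is odd. Give the groups disjoint windows. Let $m$ be the total number of contacts, and replace each voltage by its rank among the distinct voltages, divided by $m$. Let $I^*$ be the grouped target with all strengths $A=1/(2m^2)$. This construction takes polynomial time.

*Step 2: satisfiable formulas.* Fix a satisfying assignment. Select $B_i^+$ if $x_i$ is true and $B_i^-$ otherwise. Route each clause from its source through one relay in each selected block to its sink. Use depth $2i$ before the first true literal of the clause, depth $2i-1$ at every true literal, and depth $2i-2$ at the remaining stages. The depths increase strictly, including at the last step, so each step is a chord.

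Assign the steps from stage $i-1$ to stage $i$ to electrons if $i$ is odd, and to holes if $i$ is even. Steps with the same $i$ do not cross, because the two blocks list the clauses in opposite orders. Steps into stages $i$ and $i'\ge i+2$ lie on different sides of $s_{i+1}s_{i+1}'$, so they do not cross either.

By the table, each separator of stage $i$ is crossed either by the steps entering that stage or by those leaving it, and by no other steps. Give it the type opposite to these steps. Then $d_id_i'$ and $f_if_i'$ receive opposite types. With weight $A$ on all steps and separators, we obtain plans $a,b$ with $\partial a+\partial b=I^*$.

Fewer than $m$ chords are used, and $\alpha_k\ge1/(em)$ and $\beta_l\ge1/m$. Hence

$$\|M(a,b)\|\le m\cdot Am\sqrt e=\sqrt e/2<1.$$

Corollary 3.4 and (2.3) give $q_0=0$.

*Step 3: the converse.* Suppose $q_0<1/(32m^5)$. By (2.3) and Theorem 3.2 there are plans with

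$$|\partial a+\partial b-I^*|_1\le\sqrt{2mq_0}<A/2.$$

By Lemma 3.5, every separator is used, and every clause has a path of used chords from its source to its sink.

The separators $d_id_i'$ and $f_if_i'$ have opposite types, so no used chord crosses both. By the table, no path can skip a stage. Each path therefore makes its first visits to the stages $1,\dots,N$ in this order, each time arriving from the preceding stage.

If a first visit to stage $i$ is in $B_i^+$, then $s_is_i'$ and $d_id_i'$ have the same type. If it is in $B_i^-$, then $s_is_i'$ and $f_if_i'$ have the same type. These alternatives exclude each other, so all paths make the same choice. Set $x_i$ true in the first case and false in the second.

Suppose that some clause is false under this assignment. At the first visit of its path to stage $i$, only the depths $2i-2$ and $2i$ are available. Depths increase strictly along the path and start at $0$. By induction, the depth at that visit is $2i$. The path thus reaches depth $2N$ at stage $N$ and cannot continue to its sink, a contradiction. Hence the formula is satisfiable. □

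## 5. Examples.

We illustrate the results with three types of devices.

**5.1. Two or Three Contacts.** If $m\le3$, no chords cross. By Carathéodory's theorem, any nonnegative combination of the vectors $\partial k$ can be written with linearly independent ones. The corresponding diagram, with $b=0$, has no cycle. Theorems 3.2 and 3.3 then show that, for every $h$, the set $\mathcal T$ is the convex cone generated by the $\partial k$. The obstructions found here therefore need at least four contacts, more than the devices in [5] have.

**5.2. A Crossover.** Let $m=4$ and $U_1>U_3>U_2>U_4$, with $h$ arbitrary. The only chord ending at contact $3$ is $k=(1,3)$, and the only chord starting at contact $2$ is $l=(2,4)$. Hence

$$-I_3\le a_k+b_k,\qquad I_2\le a_l+b_l.$$

If $I_2>0>I_3$, both chords are used and have opposite types. By (2.4),

$$I_2|I_3|\le\max\{\beta_k\alpha_l,\ \alpha_k\beta_l\}=\beta_k\alpha_l,$$

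where we used $\beta_{(i,j)}=e^{U_i+U_j}\alpha_{(i,j)}$. This is (1.5).

By Theorem 3.6, a target $(A,B,-A,-B)$ with $A,B>0$ is attainable exactly when $AB\le\beta_k\alpha_l$. Thus (1.5) is sharp, and $\mathcal T$ is neither convex nor a cone. For $A=B>\sqrt{\beta_k\alpha_l}$ we obtain

$$q_\epsilon\ge\tfrac12\big(A-\sqrt{\beta_k\alpha_l}\big)^2\qquad\text{for all }\epsilon\ge0.$$

With the silicon parameters of [5], the unit of current per device depth is $qn_i\mu_0U_T\approx6.2\cdot10^{-8}$ A/cm. Apply $0.3$, $0.1$, $0.2$ and $0$ V to contacts $1,\dots,4$. Within the model, $I_2$ and $-I_3$ then cannot both exceed about $2\cdot10^{-5}$ A/cm, whatever the doping.

**5.3. A Crossbar.** Consider $N_1$ horizontal and $N_2$ vertical independent channels, each horizontal one crossing each vertical one. The crossing graph is complete bipartite, and $M$ has rank one. By Theorem 3.6, the target is attainable if and only if

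$$h\ge(N_1-1)(N_2-1)\qquad\text{and}\qquad\Big(\sum_k\frac{A_k}{\alpha_k}\Big)\Big(\sum_l\frac{A_l}{\beta_l}\Big)\le1.$$

Here $k$ runs over one family and $l$ over the other, and the second condition must hold for at least one of the two assignments. In particular, a $2\times2$ crossbar is unattainable in a simply connected device, however small its four positive strengths are. One insulating inclusion, of any size and in any position, makes it attainable for small strengths.

## 6. Conclusions.

We have shown that planar doping design at a single bias is limited by two obstructions, both due to the reciprocity of the electron and hole conductivities. One bounds the currents that cross, and the other forces leakage when crossings form more independent cycles than the device has inclusions. They give a complete answer for all targets if $h\ge m^2$, and for independent channels in any of our devices. For $h\ge m^2$ they also exclude a polynomial-time method for approximating the unpenalized optimal value to the accuracy of Theorem 4.1, unless P = NP. This does not conflict with the observed speed of the iteration in [5], which seeks stationary points of a penalized problem.

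Some questions remain open. We have not determined the attainable set for general targets when $h$ is small. The hardness result covers neither simply connected devices nor a fixed penalty $\epsilon>0$. The bounds hold for all steady states, whereas the constructions give one steady state for each design, with no claim of uniqueness or stability and no uniform bound on the doping. Finally, recombination lets a current change its carrier type inside the device, and its effect on the attainable set requires a separate analysis.

## REFERENCES

[1] L.V. Ahlfors, *Conformal Invariants*, McGraw-Hill, New York, 1973.

[2] G. Alessandrini, R. Magnanini, *Elliptic equations in divergence form, geometric critical points of solutions, and Stekloff eigenfunctions*, SIAM J. Math. Anal., **25** (1994), pp. 1259-1268.

[3] F. Bernhart, P.C. Kainen, *The book thickness of a graph*, J. Combin. Theory Ser. B, **27** (1979), pp. 320-331.

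[4] M. Briane, G.W. Milton, A. Treibergs, *Which electric fields are realizable in conducting materials?*, ESAIM Math. Model. Numer. Anal., **48** (2014), pp. 307-323.

[5] M. Burger, R. Pinnau, *Fast optimal design of semiconductor devices*, SIAM J. Appl. Math., **64** (2003), pp. 108-126.

[6] M. Burger, R. Pinnau, *A globally convergent Gummel map for optimal dopant profiling*, Math. Models Methods Appl. Sci., **19** (2009), pp. 769-786.

[7] M. Burger, R. Pinnau, M.-T. Wolfram, *On-/off-state design of semiconductor doping profiles*, Commun. Math. Sci., **6** (2008), pp. 1021-1041.

[8] M. Camar-Eddine, P. Seppecher, *Closure of the set of diffusion functionals with respect to the Mosco-convergence*, Math. Models Methods Appl. Sci., **12** (2002), pp. 1153-1176.

[9] Y. Colin de Verdière, I. Gitler, D. Vertigan, *Réseaux électriques planaires II*, Comment. Math. Helv., **71** (1996), pp. 144-167.

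[10] E.B. Curtis, D. Ingerman, J.A. Morrow, *Circular planar graphs and resistor networks*, Linear Algebra Appl., **283** (1998), pp. 115-150.

[11] A.M. Dykhne, *Conductivity of a two-dimensional two-phase system*, Soviet Phys. JETP, **32** (1971), pp. 63-65.

[12] L.C. Evans, R.F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[13] M.R. Garey, D.S. Johnson, *Computers and Intractability*, Freeman, San Francisco, 1979.

[14] M. Hinze, R. Pinnau, *An optimal control approach to semiconductor design*, Math. Models Methods Appl. Sci., **12** (2002), pp. 89-107.

[15] M. Hinze, R. Pinnau, *Mathematical tools in optimal semiconductor design*, Bull. Inst. Math. Acad. Sin. (N.S.), **2** (2007), pp. 569-586.

[16] J.B. Keller, *A theorem on the conductivity of a composite medium*, J. Math. Phys., **5** (1964), pp. 548-549.

[17] P.A. Markowich, C.A. Ringhofer, C. Schmeiser, *Semiconductor Equations*, Springer, Wien, New York, 1990.

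[18] G.W. Milton, P. Seppecher, *Realizable response matrices of multi-terminal electrical, acoustic and elastodynamic networks at a given frequency*, Proc. R. Soc. A, **464** (2008), pp. 967-986.

[19] Y.N. Minsky, *Teichmüller geodesics and ends of hyperbolic 3-manifolds*, Topology, **32** (1993), pp. 625-647.

[20] E.E. Moise, *Geometric Topology in Dimensions 2 and 3*, Springer, New York, 1977.

[21] R. Pinnau, C. Totzeck, O. Tse, *The quasi-neutral limit in optimal semiconductor design*, arXiv:1512.01116.
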